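# How Many Exceptional Zeros Are Needed to Trap an Algorithm for Fixed Point Problems and Quasimonotone Variational Inequalities?

Claude

*Autonomous unpublished manuscript*

In this paper, we study the algorithm of Yin, Wu, and Wen for finding a Minty solution of a quasimonotone variational inequality that is also a fixed point of a pseudocontractive operator. Their hypotheses allow finitely many exceptional zeros, that is, zeros of the operator that are not Minty solutions. We fix the parameters in advance, with a step size small enough that the adaptive rule never reduces it. We prove that, in every nonzero real Hilbert space, two exceptional zeros can attract all starting points outside an arbitrarily small ball around the unique solution. In finite dimensions, we determine exactly when one zero can do the same.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. For $f\colon H\to H$, the variational inequality and its dual (Minty) problem have the solution sets

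$$\begin{aligned}\mathrm{Sol}(C,f)&=\{z\in C:\langle f(z),x-z\rangle\ge0,\ \forall x\in C\},\\ \mathrm{Sol}^d(C,f)&=\{z\in C:\langle f(x),x-z\rangle\ge0,\ \forall x\in C\}.\end{aligned}\tag{1}$$

For continuous quasimonotone $f$, they differ by the set of *exceptional zeros*

$$E=\{x\in C:f(x)=0\}\setminus\mathrm{Sol}^d(C,f).\tag{2}$$

Tseng's method [1] was extended to pseudomonotone operators in [2]. Liu and Yang [3] treated quasimonotone operators, assuming that $E$ is finite, and obtained weak convergence to a point of $\mathrm{Sol}(C,f)$. Recent variants appear in [4, 5]. Yin, Wu, and Wen [6] added an Ishikawa step for a pseudocontraction $T$. Under the same finiteness assumption, their Theorem 1 asserts weak convergence to a point of

$$\Gamma=\mathrm{Sol}^d(C,f)\cap\mathrm{Fix}(T).\tag{3}$$

This conclusion needs a qualification, since the limit may belong to $E$. In the familiar example $C=[-1,1]$, $f(x)=x^2$, $T=I$, we have $\Gamma=\{-1\}$, while the run starting at $0$ never moves.

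One might expect such failures to be rare in higher dimensions. A finite set no longer separates the space, and first-order minimization methods avoid strict saddle points from almost every start [7]. We therefore consider the set $G$ of starting points for which the conclusion of [6] holds, and ask:

*Can finitely many exceptional zeros make $G$ bounded? If so, how many are needed?*

We are not aware of earlier work on this question. Let $\varsigma$ be the step size, $\kappa$ the Lipschitz bound on $f$, and $\zeta_n$ the relaxation parameters. Under the parameter condition (C4) below, we prove the following.

1. In every $H$, two exceptional zeros can confine $G$ to an arbitrarily small ball. One can take $C=H$, and also $T=I$ if $\dim H\ne2$.
2. In every $H$, one zero suffices if $\zeta_n(1+\varsigma\kappa)>1$ for some $n$.
3. In finite dimensions, one zero never suffices if $\zeta_n(1+\varsigma\kappa)\le1$ for all $n$, or if $C=H$.

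In the main construction, one zero captures every run that does not approach the solution through a narrow cone, and the other zero closes that cone. For the second task, we use the fact that an extragradient step can increase distances even for a monotone operator, as observed by Gorbunov, Loizou, and Gidel [8]. An oscillating skew term turns this effect into expansion in all directions transverse to a line.

## 2. Preliminaries

An operator $f\colon H\to H$ is *quasimonotone* if $\langle f(x'),x-x'\rangle>0$ implies $\langle f(x),x-x'\rangle\ge0$. It has *property (P)* if $x_n\rightharpoonup x$ and $\liminf\|f(x_n)\|=0$ imply $f(x)=0$. An operator $M$ is *$c$-strongly monotone* if $\langle M(x)-M(x'),x-x'\rangle\ge c\|x-x'\|^2$, and *monotone* if this holds with $c=0$. An operator $T$ is *pseudocontractive* if $I-T$ is monotone.

We write $s_+=\max\{s,0\}$ and $B_r=\{x:\|x\|\le r\}$. The letters $c$ and $K$ denote positive constants that may change from line to line. The metric projection satisfies

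$$\langle x-\mathrm{proj}_C[x],\mathrm{proj}_C[x]-z\rangle\ge0,\quad\forall z\in C.\tag{4}$$

If $f$ is continuous and quasimonotone on $H$, then

$$\mathrm{Sol}(C,f)=\mathrm{Sol}^d(C,f)\cup E.\tag{5}$$

The inclusion $\supset$ is standard. For the converse, let $z\in\mathrm{Sol}(C,f)$ with $f(z)\ne0$, and let $x\in C$. Apply quasimonotonicity to $z$ and $x+sf(z)$, and let $s\downarrow0$.

**Lemma 1** (see [6, Lemma 1]). *Let $T\colon H\to H$ be an $L$-Lipschitz pseudocontraction, $z\in\mathrm{Fix}(T)$, and $0<\varpi<1/(\sqrt{1+L^2}+1)$. If $\hat v=(1-\varpi)u+\varpi Tu$, then*

$$\|T\hat v-z\|^2\le\|u-z\|^2+(1-\varpi)\|u-T\hat v\|^2.\tag{6}$$

The next lemma is a standard consequence of the Brouwer degree.

**Lemma 2** (see [9, Chapter 1]). *If $\Omega\subset\mathbb R^d$ is bounded and open and $z\in\Omega$, then the inclusion $\partial\Omega\to\mathbb R^d\setminus\{z\}$ is not homotopic to a constant.*

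## 3. Main Results

Fix $\kappa>0$, $L\ge1$, $\varsigma>0$, $\beta\in(0,1)$, and sequences $\{\alpha_n\},\{\varpi_n\},\{\zeta_n\}$. A problem $(C,f,T)$ is called *admissible* if it satisfies the hypotheses of [6]:

(C1): $f\colon H\to H$ is quasimonotone and $\kappa$-Lipschitz, with property (P).

(C2): $T\colon H\to H$ is an $L$-Lipschitz pseudocontraction.

(C3): $\Gamma\neq\emptyset$ and $E$ is finite.

The following condition on the parameters is in force for the rest of the paper.

(C4): $\varsigma\kappa\le\beta$, and there is $\sigma>0$ such that, for all $n$,

$$\sigma\le\alpha_n\le\varpi_n-\sigma,\qquad\varpi_n<\frac1{\sqrt{1+L^2}+1},\qquad\sigma\le\zeta_n\le1-\sigma.$$

*Algorithm 1* (see [6]). Choose $u_0\in H$ and put $\varsigma_0=\varsigma$. For $n\ge0$, perform three steps.

*Step 1.* Put

$$\hat v_n=(1-\varpi_n)u_n+\varpi_nTu_n,\qquad v_n=(1-\alpha_n)u_n+\alpha_nT\hat v_n.\tag{7}$$

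*Step 2.* Put

$$\begin{aligned}w_n&=\mathrm{proj}_C[v_n-\varsigma_nf(v_n)],\\ \bar w_n&=w_n+\varsigma_n(f(v_n)-f(w_n)),\\ u_{n+1}&=(1-\zeta_n)v_n+\zeta_n\bar w_n.\end{aligned}\tag{8}$$

*Step 3.* Put $\varsigma_{n+1}=\min\{\varsigma_n,\beta\|w_n-v_n\|/\|f(w_n)-f(v_n)\|\}$, where a quotient with zero denominator is read as $+\infty$.

Let $G$ be the set of $u_0$ for which $\{u_n\}$ converges weakly to a point of $\Gamma$.

*Remark 1.* (i) By (C4), $\varsigma_n=\varsigma$ for all $n$, so $u_n$ depends continuously on $u_0$. (ii) If $C=H$, then $u_{n+1}=v_n-\zeta_n\varsigma f(w_n)$. (iii) For $s>0$, the dilated problem $(sC,sf(\cdot/s),sT(\cdot/s))$ is again admissible, and $G$ is replaced by $sG$.

Define the residual

$$\mathrm{Res}(x)=\|x-Tx\|+\|x-\mathrm{proj}_C[x-\varsigma f(x)]\|.$$

We call a problem *proper* if every bounded sequence with $\mathrm{Res}(x_n)\to0$ has a strongly convergent subsequence. This is automatic in finite dimensions.

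**Lemma 3.** *For an admissible problem, there is $c>0$ such that every run satisfies*

$$\|u_{n+1}-z\|^2\le\|u_n-z\|^2-c\left(\mathrm{Res}(u_n)^2+\|u_{n+1}-u_n\|^2\right),\quad\forall z\in\Gamma.\tag{9}$$

*If the problem is proper, every run converges strongly to a point of $\Gamma\cup E$, and $G$ is open.*

*Proof.* From (6) and (7),

$$\|v_n-z\|^2\le\|u_n-z\|^2-\alpha_n(\varpi_n-\alpha_n)\|u_n-T\hat v_n\|^2.\tag{10}$$

From (4), the Minty inequality at $w_n$, and the Lipschitz bound,

$$\langle v_n-\bar w_n,w_n-z\rangle\ge0,\qquad\|\bar w_n-w_n\|\le\varsigma\kappa\|v_n-w_n\|.\tag{11}$$

Thus $\|\bar w_n-z\|^2\le\|v_n-z\|^2-\|v_n-w_n\|^2+\|\bar w_n-w_n\|^2$, and convexity gives

$$\|u_{n+1}-z\|^2\le\|v_n-z\|^2-\sigma(1-\beta^2)\|v_n-w_n\|^2.\tag{12}$$

We have $(1-L\varpi_n)\|u_n-Tu_n\|\le\|u_n-T\hat v_n\|$ and $\sup_nL\varpi_n<1$. The second term of $\mathrm{Res}$ is $3$-Lipschitz. Hence $\mathrm{Res}(u_n)$ and $\|u_{n+1}-u_n\|$ are at most $K(\|u_n-T\hat v_n\|+\|v_n-w_n\|)$, and (9) follows.

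For a proper problem, (9) and (5) show that each run is relatively compact, with cluster points in $\Gamma\cup E$. A cluster point in $\Gamma$ is the limit, by (9). If there is none, the run approaches the finite set $E$ with steps tending to zero, so it converges.

If $E=\emptyset$, then $G=H$. Otherwise, since $\operatorname{dist}(u_n,\Gamma)$ is nonincreasing, $u_0\in G$ exactly when $\operatorname{dist}(u_n,\Gamma)<\operatorname{dist}(E,\Gamma)$ for some $n$. This is an open condition. □

We first examine the case of one exceptional zero.

**Theorem 1.** *Let $\dim H<\infty$, and consider an admissible problem with $|E|\le1$. Suppose that $C=H$, or that $\zeta_n(1+\varsigma\kappa)\le1$ for all $n$. Then the component of $G$ containing any given point of $\Gamma$ is unbounded.*

*Proof.* We may assume that $E=\{p\}$ and that the given point is $0$. Suppose that its component $\Omega$ is bounded. By Lemma 3, $\Omega$ is open and every run starting on $\partial\Omega$ converges to $p$. Regard $u_n$ and $v_n$ as continuous maps on $\partial\Omega$.

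By Dini's theorem, $\|u_n\|\downarrow\|p\|$ uniformly. Then (9) gives $\mathrm{Res}(u_n)\to0$ uniformly. All these iterates lie in a compact set on which $\operatorname{dist}(\cdot,\Gamma)\ge\operatorname{dist}(p,\Gamma)$, and there $\mathrm{Res}$ vanishes only at $p$. Hence $u_n\to p$ uniformly.

We show that the segments $[u_n,v_n]$ and $[v_n,u_{n+1}]$ avoid $0$. The inclusion $u_0$ is then homotopic to the constant $p$ in $H\setminus\{0\}$, contrary to Lemma 2. The endpoints are nonzero by (10) and (12). We drop the index $n$.

Suppose that $0\in[u,v]$, and dilate so that $\|u\|=1$. Then $T\hat v=-\lambda u$, where

$$\lambda>m:=\frac{1-\varpi}{\varpi}>\sqrt{1+L^2}.$$

Squaring $\|T\hat v-Tu\|\le\|u-Tu\|$ gives $2\langle u,Tu\rangle\le1-\lambda<1-m$. Therefore

$$(1+m)^2\|\hat v\|^2=\|mu+Tu\|^2\le m+L^2<(1+m)^2.$$

It follows that $\lambda=\|T\hat v\|\le L$, a contradiction.

Next, suppose that $v=s(v-\bar w)$ with $0<s<\zeta$. Put $b=\varsigma\kappa$, $D=v-w$, and $D'=\bar w-w$. Since $\|D'\|\le b\|D\|$,

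$$(1+b)\langle D-D',D\rangle-\|D-D'\|^2=b\|D\|^2+(1-b)\langle D',D\rangle-\|D'\|^2\ge0.$$

Together with (11), this gives

$$s\|v-\bar w\|^2=\langle v-\bar w,v\rangle\ge\langle v-\bar w,D\rangle\ge\frac{\|v-\bar w\|^2}{1+b}.\tag{13}$$

Hence $\zeta(1+b)>1$, and only the case $C=H$ remains.

In that case, $f(0)=0$, $D=\varsigma f(v)$, and $\varsigma f(w)=v/s$. Thus $\|D\|\le b\|v\|$ and $\|v/s-D\|\le\|D\|$. The latter inequality gives $2\langle D,v\rangle\ge\|v\|^2$, so $\|w\|=\|v-D\|\le\|v\|$. Now $\|v\|/s\le b\|w\|<\|v\|$, which is impossible. □

The threshold in Theorem 1 is exact.

**Theorem 2.** *Let $H$ be arbitrary, and suppose that $\zeta_n(1+\varsigma\kappa)>1$ for some $n$. For every $\varrho>0$, there is an admissible problem with $T=I$, $\Gamma=\{0\}$, and $E=\{p\}$ such that $u_n\to p$ whenever $\|u_0\|\ge\varrho$.*

*Proof.* Let $N$ be the first such index. Choose $b\in(0,\varsigma\kappa)$ with $\zeta_N(1+b)>1$. Then $\zeta_n(1+b)<1$ for $n<N$. For a unit vector $p$, put

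$$C=\{tp:t\ge0\},\qquad f(x)=\frac b\varsigma\|x-p\|\,p.\tag{14}$$

This problem is admissible and proper, with $\Gamma=\{0\}$ and $E=\{p\}$. By Lemma 3 and dilation, it suffices to prove that $G$ is bounded.

Write $u_n=t_np+y_n$ with $y_n\perp p$. Then $y_{n+1}=(1-\zeta_n)y_n$ and $w_n=\omega_np$, where $\omega_n=(t_n-b\|u_n-p\|)_+$. If $\omega_n>0$, then

$$t_{n+1}=t_n-\zeta_nb|\omega_n-1|\ge b(1-b)\|u_n-p\|-1.\tag{15}$$

If $\omega_n=0$, then $u_{n+1}=(1-\zeta_n)u_n+\zeta_nb(\|u_n-p\|-1)p$, so

$$\begin{aligned}\|u_{n+1}\|&\ge(1-\zeta_n(1+b))\|u_n\|,\\ t_{n+1}&\ge(\zeta_n(1+b)-1)\|u_n-p\|-1.\end{aligned}\tag{16}$$

Put $s_n=t_n-1$. By (15) and (16), as $\|u_0\|\to\infty$ we have $\|u_N\|\to\infty$ and $s_{N+1}\to\infty$, and eventually $\|y_{N+1}\|\le Ks_{N+1}$ with a fixed $K$.

In both cases, $s_{n+1}\ge s_n-\zeta_nb|\omega_n-1|$. Suppose that $s_n>0$ and that either $s_n\ge1$ or $\|y_n\|\le s_n$. Then $|\omega_n-1|\le s_n$, and therefore

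$$s_{n+1}\ge(1-\zeta_nb)s_n,\qquad\frac{\|y_{n+1}\|}{s_{n+1}}\le(1-\sigma(1-b))\frac{\|y_n\|}{s_n}.\tag{17}$$

For large $\|u_0\|$, the ratio $\|y_n\|/s_n$ thus falls below $1$ before $s_n$ does. From then on, (17) applies at every step. Hence $t_n>1$ for all $n>N$, and $u_0\notin G$. □

The construction with two zeros requires three more lemmas.

**Lemma 4.** *Let $M\colon H\to H$ be $\frac12$-strongly monotone with $M(0)=0$, and let $Z\subset H\setminus\{0\}$ be finite and nonempty. Let $g\colon H\to\mathbb R$ vanish on $Z$ and satisfy $g\ge c\min\{1,\operatorname{dist}(\cdot,Z)\}$. Suppose that $f=gM$ is $\kappa$-Lipschitz and that $T$ is nonexpansive with $T0=0$. Then $(H,f,T)$ is admissible and proper, with $\Gamma=\{0\}$ and $E=Z$.*

*Proof.* A nonnegative multiple of a monotone operator is quasimonotone. We have $\|f(x)\|\ge g(x)\|x\|/2$, so $f(x_n)\to0$ implies $\operatorname{dist}(x_n,Z\cup\{0\})\to0$. This gives (P) and properness.

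Since $\langle f(x),x\rangle\ge0$, the origin is a Minty solution. If $z\ne0$, take $x=sz\notin Z$ with $0<s<1$. Then $\langle f(x),x-z\rangle<0$, so $z$ is not a Minty solution. □

The next lemma is a discrete form of the classical barrier argument for differential equations.

**Lemma 5.** *Let $f_0,f_1\colon H\to H$ be Lipschitz and vanish on a nonempty finite set $Z$. Put $d=\operatorname{dist}(\cdot,Z)$. Let $U$ be open, with a $C^1$ boundary and outer unit normal $\nu$ near each point of a set $\Sigma\subset\partial U\setminus Z$. Suppose that*

$$-\langle\zeta_n\varsigma f_0(x)+\alpha_n(1+\varpi_n)f_1(x),\nu(x)\rangle\ge c\,d(x),\quad\forall x\in\Sigma,\ n\ge0.\tag{18}$$

*Take $C=H$, $f=\varepsilon f_0$, and $T=I-\varepsilon f_1$, with $\varepsilon>0$ sufficiently small. If $u_n\notin U$ and $[u_n,u_{n+1}]\cap\partial U\subset\Sigma\cup Z$, then $u_{n+1}\notin U$.*

*Proof.* We have

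$$u_{n+1}-u_n=-\varepsilon\left(\zeta_n\varsigma f_0(w_n)+\alpha_n\varpi_nf_1(u_n)+\alpha_nf_1(\hat v_n)\right).\tag{19}$$

The points $\hat v_n,v_n,w_n,u_{n+1}$ lie within $K\varepsilon d(u_n)$ of $u_n$. Suppose that $u_{n+1}\in U$, and let $x$ be the last point of $[u_n,u_{n+1}]$ outside $U$. Then $0<d(u_n)\le2d(x)$, so $x\in\Sigma$. Since the segment enters $U$ at $x$, we have $\langle u_{n+1}-u_n,\nu(x)\rangle\le0$. But (18) and (19) bound this inner product below by $(c\varepsilon-K\varepsilon^2)d(x)>0$. □

We now construct the first zero.

**Lemma 6.** *Let $\dim H\ge2$, $\|p\|=1$, and $0<\eta\le\pi/8$. Write $r=\|x\|$, and let $\theta$ be the angle between $x$ and $p$. There are $R\ge2$, an operator $M_0\colon H\to H$, and $\Theta\in C^1[1,\infty)$ with the following properties.*

*(i) $M_0$ is $\frac34$-strongly monotone, maps $\mathbb Rp$ into itself, and satisfies $\|M_0(x)\|\le2r$. Also, $M_0(x)=x$ for $r\ge2R$. The product $gM_0$ is Lipschitz whenever $g$ is Lipschitz, vanishes at $p$, and is constant outside a ball.*

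*(ii) $\Theta(1)=0$ and $0<\Theta<\pi$ on $(1,\infty)$. On $[R,\infty)$, we have $\Theta>\pi-\eta$ and $\Theta'<0$.*

*(iii) The open set $U_0=\{r<1\}\cup\{r\ge1,\ \theta>\Theta(r)\}$ satisfies $-\langle M_0,\nu\rangle\ge c$ on $(\partial U_0\setminus\{p\})\cap B_{4R}$.*

*(iv) Let $C=H$, $T=I$, and $f=g_\varepsilon M_0$, where $g_\varepsilon(x)=\varepsilon\min\{1,\|x-p\|\}$. For all small $\varepsilon>0$, every step maps $B_{4R}\setminus U_0$ into itself.*

*Proof.* Put $\delta=1/20$ and $\mu=\delta/100$. On $[1,9/8]$, define $\Theta(r)=\mu(r-1)(1-4(r-1))$, so that $\Theta'(9/8)=0$. Continue $\Theta$ as a $C^1$ function with values in $(0,\pi)$ and

$$r\Theta'(r)<\frac\delta2\sin\Theta(r),\quad r\ge9/8.\tag{20}$$

Since $\int^\infty dr/r=\infty$, we can let $\Theta$ increase beyond $\pi-\eta/2$ and then decrease, with negative derivative, while staying above $\pi-\eta$. This gives (ii) for some $R\ge2$.

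Write $x=(1+t)p+y$ with $y\perp p$, and put

$$\begin{gathered}N(x)=\sqrt{\mu^2t^2+\|y\|^2},\qquad k(x)=\min\{r,(2R-r)_+\},\\ \chi(x)=\min\{1,(2-4\|x-p\|)_+\}.\end{gathered}$$

With the convention $\nabla N(p)=0$, define

$$M_0(x)=x-\delta k(x)p+\delta\chi(x)\nabla N(x).\tag{21}$$

The operator $\nabla N$ is monotone and bounded by $1$. The functions $k$ and $\chi$ have Lipschitz constants $1$ and $4$. Hence $M_0$ is $(1-5\delta)$-strongly monotone. The assertion about $gM_0$ follows from

$$\|\nabla N(x)-\nabla N(x')\|\le\frac{2\|x-x'\|}{\mu\|x-p\|},\quad x\ne p.$$

The other assertions in (i) are immediate.

Near a boundary point other than $p$, the set $U_0$ is given by $V<0$, where $V=\Theta(r)-\theta$. Since $r\nabla\theta=-\sin\theta\,p+\cos\theta\,y/\|y\|$, we obtain

$$-\langle M_0,\nabla V\rangle=\frac{\delta\sin\theta}{r}\left(k+\chi\,\frac{1+(1-\mu^2)t}{N}\right)-\Theta'(r)\frac{\langle M_0(x),x\rangle}{r}.\tag{22}$$

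The expression in parentheses is at least $k+\chi/(2N)$, and $3r/4\le\langle M_0(x),x\rangle/r\le2r$. We estimate (22) at $\theta=\Theta(r)$ in three ranges.

- For $1<r\le9/8$, we have $\mu(r-1)/2\le\theta\le\mu(r-1)$ and $\|x-p\|\le2(r-1)\le1/4$. Hence $\chi=1$ and $N\le5\theta$. Since $0\le\Theta'\le\mu$, (22) is at least $\delta/25-3\mu>0$.
- For $9/8\le r\le R$, it is at least $\delta\sin\Theta-2r(\Theta')_+$, which is positive by (20).
- For $R\le r\le4R$, it is at least $3r|\Theta'|/4>0$.

The last two bounds are continuous functions of $r$ on compact intervals, and $\|\nabla V\|$ is bounded. This proves (iii).

For small $\varepsilon$, the problem in (iv) is admissible by Lemma 4, so $B_{4R}$ is invariant by (9). Now (iv) follows from (iii) and Lemma 5 with $f_1=0$. □

**Theorem 3.** *Let $H$ be arbitrary and $\varrho>0$. There is an admissible problem with $C=H$, $\Gamma=\{0\}$, and $|E|=2$ such that every run with $\|u_0\|\ge\varrho$ converges strongly to a point of $E$. If $\dim H\ne2$, one can take $T=I$. If $\dim H=2$, one can take $T$ to be a convex combination of $I$ and the projection onto a half-plane.*

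*Proof.* By Lemma 3 and dilation, it suffices to construct a proper problem of this form with bounded $G$. Put $b=\min\{\varsigma\kappa,1/10\}$.

**Case 1: $\dim H=1$.** Take $T=I$ and $f(x)=(b/\varsigma)\operatorname{sgn}(x)\operatorname{dist}(x,\{-1,0,1\})$. Then $\Gamma=\{0\}$ and $E=\{-1,1\}$. Each step is an increasing map that fixes $\pm1$, so $G\subset(-1,1)$.

**Case 2: $3\le\dim H\le\infty$.** Take $T=I$ and $A=b/100$. We choose small positive numbers $h,\eta,\varepsilon$, in this order. Constants in $O(\cdot)$ are independent of all three.

*Construction.* Fix a unit vector $a$, and now write $x=(1-t)a+y$ with $y\perp a$. There are skew-adjoint operators $J_1,J_2$ on $a^\perp$ such that

$$\|J_i\|\le\tfrac12,\qquad\|J_1y\|+\|J_2y\|\ge\tfrac12\|y\|.\tag{23}$$

Indeed, if $\dim a^\perp$ is even or infinite, let both be one half of an orthogonal complex structure. Otherwise, take orthonormal $e_1,e_2\in a^\perp$. Let $J_i$ vanish on $e_i$ and equal one half of such a structure on the orthogonal complement of $e_i$ in $a^\perp$.

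For $0<t<1$, put

$$\varphi(t)=\frac\pi h\log\frac t{1-t},\qquad S(t)=J_1\cos\varphi(t)+J_2\sin\varphi(t).$$

For $z\in a^\perp$, define $F_t(0)=0$ and otherwise

$$F_t(z)=\min\{1,(3-\|z\|)_+\}\,S(t)z+6\min\{2,(\|z\|-1)_+\}\frac z{\|z\|}.\tag{24}$$

The derivative of the second term is positive semidefinite, and it is at least $3I$ for $2<\|z\|<3$. The derivative of the first term is skew-adjoint, apart from a term of norm at most $3$ in that annulus. Hence $F_t$ is monotone. Also, $\|F_t\|\le14$, and $\|DF_t(z)\|\le40/(1+\|z\|)$ off the spheres of radii $1,2,3$.

Define

$$W(x)=Ah^2\min\{t,\tfrac12-t\}\,F_t\!\left(\frac y{h^3t^2}\right),\quad0<t<\tfrac12,\tag{25}$$

and $W(x)=0$ for other $t$. This operator is continuous, takes values in $a^\perp$, and is monotone in $y$. Differentiation on its smooth pieces gives

$$\|W\|=O(h^2),\qquad\|\partial_tW\|=O(h),\qquad\|D_yW\|\le\frac{40A}{ht\left(1+\|y\|/(h^3t^2)\right)}.\tag{26}$$

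In particular, $\langle W(x)-W(x'),x-x'\rangle\ge-O(h)\|x-x'\|^2$.

Apply Lemma 6 with $p=-a$ and the angle $\eta$. Dilate the resulting objects so that $4R=1/8$, keeping the names $p,M_0,U_0,g_\varepsilon$. Then $M_0(x)=x$ and $g_\varepsilon(x)=\varepsilon$ for $\|x\|\ge1/16$. Put $\ell(x)=\min\{1,(4-12\|x\|)_+\}$ and

$$g=\ell g_\varepsilon+(1-\ell)\frac h\varsigma\min\{1,\max\{|t|,\|y\|\}\},\qquad f=g\,(M_0+W).\tag{27}$$

For small $h$, the operator $M_0+W$ is $\frac12$-strongly monotone and vanishes at $0$.

On the support of $W$, we have $\ell=0$ and $\varsigma g\le h(t+\|y\|)$. So (26) gives $\varsigma\operatorname{Lip}(gW)\le40A+O(h)$. The product $gM_0$ equals $g_\varepsilon M_0$ on $B_{1/4}$ and $g(x)x$ elsewhere, and $g$ is constant outside $B_3$. Therefore

$$\varsigma\operatorname{Lip}(f)\le40A+O(h)+K_\eta\varepsilon\le b\tag{28}$$

for small $h$ and then small $\varepsilon$. We also require $\varsigma\varepsilon\le h$ and that Lemma 6(iv) apply. By Lemma 4, the problem is admissible and proper, with $\Gamma=\{0\}$ and $E=\{a,p\}$.

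Write $u_n=(1-t_n)a+y_n$, and put $Q_n=\|y_n\|/t_n^2$ when $t_n>0$.

*Claim 1. If $0<t_{n+1}\le0.55$ and $Q_{n+1}\le1/2$, then*

$$0<t_n\le\frac{t_{n+1}}{1+\sigma h/3},\qquad Q_n\le2Q_{n+1}.\tag{29}$$

The operator $f$ vanishes at $a$ and maps $\mathbb Ra$ into itself. Since $b(1+b)\le1/9$, (28) yields

$$\|u_{n+1}-u_n\|\le\tfrac19\|u_n-a\|,\qquad\|y_{n+1}-y_n\|\le\tfrac19\|y_n\|.$$

Thus $|t_{n+1}-t_n|\le\|u_{n+1}-a\|/8\le t_{n+1}/7$ and $\|y_n\|\le\frac98\|y_{n+1}\|$. It follows that $0<t_n\le0.63$ and $Q_n\le2Q_{n+1}\le1$.

In the region $\|y\|\le t\le2/3$, we have $\varsigma g=ht$. This region contains $u_n$ and, for small $h$, also $w_n$. If $t_n'$ is the $t$-coordinate of $w_n$, then

$$t_n'=t_n+ht_n(1-t_n),\qquad t_{n+1}=t_n+\zeta_nht_n'(1-t_n').\tag{30}$$

This proves Claim 1.

*Claim 2. For small $h$, if $0<t_j\le1/5$ and $Q_j\le h^3/2$ for $j=n,n+1$, then $Q_{n+2}\ge Q_n$.*

For both indices, $u_j$ and $w_j$ lie in the cusp $\{0<t\le1/4,\ \|y\|\le h^3t^2\}$. There,

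$$\varsigma f(x)=ht(1-t)a+hty+AS(t)y.\tag{31}$$

Since $\varphi'(t)=\pi/(ht(1-t))$, (30) gives

$$\varphi(t_j')=\varphi(t_j)+\pi+O(h),\qquad\varphi(t_{j+1})=\varphi(t_j)+\zeta_j\pi+O(h).$$

In particular, $S(t_j')=-S(t_j)+O(h)$, so the skew term changes sign between the two evaluations of $f$.

Let $S=S(t_n)$, and let $\tilde S$ be obtained from $S$ by advancing its phase by $\zeta_n\pi$. Put

$$X=I+\zeta_n(AS-A^2S^2),\qquad\tilde X=I+\zeta_{n+1}(A\tilde S-A^2\tilde S^2).$$

Substituting (31) into the algorithm gives

$$y_{n+2}=(\tilde XX+O(h))y_n,\qquad t_{n+2}=(1+O(h))t_n.\tag{32}$$

Let $\|y\|=1$. We have $\langle Xy,y\rangle=1+\zeta_nA^2\|Sy\|^2$ and $\|Xy\|\le2$. Applying the analogous identity for $\tilde X$ to $Xy$, we get

$$\|\tilde XXy\|\ge1+\frac{\sigma A^2}2\left(\|Sy\|^2+\|\tilde SXy\|^2\right).\tag{33}$$

Each $J_i$ is a linear combination of $S$ and $\tilde S$ with coefficients of modulus at most $1/\sin(\sigma\pi)$. Also, $\|Xy-y\|\le\|Sy\|$. Hence (23) implies

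$$\|Sy\|+\|\tilde SXy\|\ge\tfrac18\sin(\sigma\pi).$$

The right side of (33) therefore exceeds $1$ by a positive amount depending only on $\sigma$ and $A$. By (32), Claim 2 follows.

Now fix $h\le1/200$ small enough for all the preceding estimates. Choose an integer $N_0$ with $0.55(1+\sigma h/3)^{-N_0}\le1/5$, and set $\eta=2^{-N_0-4}h^3$. Finally, choose $\varepsilon$ as above.

Suppose that $\|u_0\|\ge2$ and $u_n\to0$. Let $m$ be the first index with $\|u_m\|<0.49$. Since $\varsigma\|f(x)\|\le3h\|x\|$, each step has length at most $4h\|u_n\|$. Thus $\|u_m\|\ge0.48$.

On $1/16\le\|x\|\le1/2$, we have $f(x)=g(x)x$. Hence the first iterate in $B_{1/8}$ lies on the ray through $u_m$ and has norm at least $1/16$. From then on, the run coincides with a run for $g_\varepsilon M_0$. By Lemma 6(iv), that iterate must lie in $U_0$. So the angle between $u_m$ and $a$ is less than $\eta$, which gives

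$$\tfrac12\le t_m\le0.55,\qquad Q_m\le2\eta.$$

We prove by downward induction that

$$0<t_n\le0.55(1+\sigma h/3)^{n-m},\qquad Q_n\le h^3/4,\quad0\le n\le m.\tag{34}$$

The bound on $t_n$ follows at each stage from Claim 1. If $m-n\le N_0+1$, the same claim gives $Q_n\le2^{N_0+2}\eta=h^3/4$. If $m-n\ge N_0+2$, it gives $Q_n\le h^3/2$ and $t_n\le t_{n+1}\le1/5$. Claim 2 then yields $Q_n\le Q_{n+2}\le h^3/4$.

For $n=0$, (34) contradicts $\|u_0\|\ge2$. Thus $G\subset B_2$.

**Case 3: $\dim H=2$.** Here the fixed point step closes the cone. Apply Lemma 6 with $\eta=\pi/8$. Use polar coordinates $(r,\psi)$ with $\psi$ measured from $-p$, and let $J$ be rotation by $\pi/2$. Define

$$M(x)=M_0(x)-\omega(r)Jx,\qquad\omega(r)=\tfrac14\min\{1,(\log(r/(4R)))_+\}.\tag{35}$$

Since $r|\omega'|\le1/4$, the operator $M$ is $\frac12$-strongly monotone. Note that $\omega=0$ for $r\le4R$ and $\omega=1/4$ for $r\ge12R$.

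Put $\psi_\pm=\pm(\pi-\Theta)$ on $[1,12R]$. For sufficiently large $r_1$, extend these functions in a $C^1$ manner so that, on $[12R,r_1]$,

$$\psi_-'<0,\quad r\psi_+'>-\tfrac14,\quad\psi_\pm(r_1)=-\tfrac\pi4,\quad\psi_+'(r_1)<\psi_-'(r_1),\tag{36}$$

with $\psi_-<\psi_+<\pi$ for $r<r_1$. This is possible because, as functions of $\log r$, they may descend arbitrarily slowly. Let

$$U=\{r<1\}\cup\{1\le r<r_1,\ \psi_-(r)<\psi<\psi_+(r)\}.$$

This is a bounded open neighborhood of $0$. Its boundary consists of an upper arc $\psi=\psi_+(r)$ and a lower arc $\psi=\psi_-(r)$. Both join $p$ to the point $q$ with polar coordinates $(r_1,-\pi/4)$, where they have distinct tangents.

Put $Z=\{p,q\}$ and $d=\operatorname{dist}(\cdot,Z)$. Let $e$ be the unit vector with polar angle $\pi/4$, and let $P=\{x:\langle x,e\rangle\le0\}$. Then $0,p,q\in P$. Define

$$f_1(x)=x-\mathrm{proj}_P[x]=\langle x,e\rangle_+e,$$

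so that $\|f_1\|\le d$.

For $r\ge2R$, motion along $-M$ has $\dot r=-r$ and $\dot\psi=\omega$. This direction points outward on the upper arc when $\omega+r\psi_+'>0$, and on the lower arc when $\omega+r\psi_-'<0$. Using Lemma 6 and (36), we obtain

$$-\langle M,\nu\rangle\ge c\quad\text{on the upper arc, and on the lower arc for }r\le4R,\tag{37}$$

with the points of $Z$ omitted.

Motion along $-e$ has $\dot r=-\cos(\pi/4-\psi)$ and $\dot\psi=-\sin(\pi/4-\psi)/r$. On the lower arc with $r\ge2R$, we have $-\pi/4\le\psi<0$ and $\psi_-'<0$. So $\psi_-(r)-\psi$ increases along $-e$ at a rate bounded away from zero. On the same arc, $\langle x,e\rangle=r\sin(\psi+\pi/4)\ge c\,d(x)$, because $\psi_-'(r_1)<0$. Thus

$$-\langle f_1,\nu\rangle\ge c\,d\quad\text{on the lower arc for }r\ge2R.\tag{38}$$

Let $\Sigma_0$ consist of $p$ and the closed part of the lower arc with $r\ge4R$. For a large number $\Lambda$, put

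$$f_0=\left(\Lambda\min\{1,\operatorname{dist}(\cdot,\Sigma_0)\}+\Lambda^{-1}\min\{1,d\}\right)M.\tag{39}$$

This operator is Lipschitz by Lemma 6(i). We verify (18) on $\partial U\setminus Z$, with $c$ and $K$ independent of $\Lambda$.

- On $\Sigma_0$, (38) bounds the left side of (18) below by $(c-K/\Lambda)d$.
- On the lower arc with $3R\le r\le4R$, both (37) and (38) hold, giving the lower bound $c\,d$.
- On the rest of the boundary, $\operatorname{dist}(\cdot,\Sigma_0)\ge c\,d$, since the arcs have distinct tangents at $q$. Hence (37) gives the lower bound $(c\Lambda-2)d$.

Thus (18) holds for large $\Lambda$. Take $f=\varepsilon f_0$ and $T=(1-\varepsilon)I+\varepsilon\,\mathrm{proj}_P$ with small $\varepsilon$. By Lemma 4, the problem is admissible, with $\Gamma=\{0\}$ and $E=\{p,q\}$. By Lemma 5, a run starting outside $U$ never enters $U$. Hence $G\subset U$, and the theorem is proved. □

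Theorems 1–3 together answer our question completely in finite dimensions.

**Corollary 1.** *Let $1\le\dim H<\infty$, and fix parameters satisfying (C4). The least value of $|E|$ among admissible problems with bounded $G$ is*

$$\begin{cases}1,&\text{if }\zeta_n(1+\varsigma\kappa)>1\text{ for some }n,\\ 2,&\text{otherwise.}\end{cases}$$

*Among problems with $C=H$, it is always $2$.*

The unbounded set in Theorem 1 can nevertheless be very narrow.

**Corollary 2.** *Assume (C4). Let $\dim H\ge2$, $\varrho>0$, and $0<\eta\le\pi/8$. There is an admissible problem with $C=H$, $T=I$, $\Gamma=\{0\}$, and $|E|=1$ for which $G$ lies in the union of $B_\varrho$ and a circular cone with vertex $0$ and half-angle $\eta$.*

*Proof.* Take the problem in Lemma 6(iv) with small $\varepsilon$, and let $u_0\in G\setminus B_{4R}$. The run stays on the ray through $u_0$ up to its first iterate in $B_{4R}$, which has norm at least $R$. This iterate must belong to $U_0$. By Lemma 6(ii), the angle between $u_0$ and $-p$ is less than $\eta$. Now dilate so that $4R=\varrho$. □

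*Remark 2.* The examples are chosen after the parameters. In particular, the oscillation in Case 2 is tuned to $\varsigma$, although the same operator works for every sequence $\{\zeta_n\}\subset[\sigma,1-\sigma]$. Two questions are not settled here: whether one can take $T=I$ in the planar case of Theorem 3, and whether Theorem 1 holds in infinite dimensions, where its degree argument does not apply.

## Data Availability

This work is theoretical and involves no data.
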